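\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{A short proof of global stability for a fractional HIV-AIDS
epidemic model with general incidence rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the threshold theorem of Boukhouima et al.\ for the
SICA model with Caputo derivatives of order $0<\alpha\le1$. The incidence is
$f(S,I)I$, where $f$ is continuous, vanishes at $S=0$, increases strictly
with $S$ and does not increase with $I$. If $R_0\le1$, the disease-free
equilibrium is globally asymptotically stable. If $R_0>1$, it is unstable,
and the endemic equilibrium is stable and attracts every non-negative solution
with some initial infection. One strict Lyapunov function handles both cases.
The proof uses no invariance principle, no fractional chain-rule inequality
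and no linearization. It also shows that the additional hypothesis on $f$
previously imposed in the endemic case can be dropped.

\medskip\noindent
\textbf{Keywords:} SICA model; Caputo derivative; Strict Lyapunov function;
Global stability.
\end{abstract}

\section{Introduction}

Infection with the human immunodeficiency virus (HIV) is lifelong. An infected
person may start therapy, abandon it, develop AIDS and be treated again.
The SICA model of Silva and Torres \cite{Silva} describes these movements with
four compartments, and its fractional version lets the past of the epidemic
influence its present course. In both settings, the basic question is whether
the reproduction number $R_0$ alone decides the fate of the infection.

In \cite{Lotfi}, Lotfi et al.\ study this question for ordinary differential
equations with a general incidence $f(S,I)I$. In \cite{Methods}, Boukhouima
et al.\ give a method for carrying Lyapunov functions over to Caputo systems,
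and apply it to the SICA model with bilinear incidence. The fractional model
with general incidence is the subject of \cite{Source}. The main result there
(Theorems 3 and 4) says that the disease-free equilibrium is globally
asymptotically stable for $R_0\le1$ and unstable for $R_0>1$. In the latter
case, the endemic equilibrium $(S^*,I^*,C^*,A^*)$ is globally asymptotically
stable provided that
\begin{equation}\label{H4}\tag{$H_4$}
\left(1-\frac{f(S,I)}{f(S,I^*)}\right)
\left(\frac{f(S,I^*)}{f(S,I)}-\frac{I}{I^*}\right)\le0
\quad\text{for all } S,I>0.
\end{equation}
That proof treats two Lyapunov functions separately, bounds their Caputo
derivatives by chain-rule inequalities in the style of Vargas-De-Le\'on
\cite{Vargas}, and obtains instability from a characteristic polynomial.
The bounds are in general only negative semidefinite, so convergence rests on
the fractional LaSalle principle of \cite{Huo}. This is a delicate tool,
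because a Caputo equation cannot be restarted from its current state.
Lahrouz et al.\ \cite{Lahrouz} point out flaws in the proofs of commonly used
theorems of this kind.

Here we replace the susceptible term of those Lyapunov functions. After a
rescaling, the transitions between the infected classes are given by a
symmetric matrix. In its eigenbasis, the estimate splits into three copies of
one scalar inequality, which uses only monotonicity. The resulting function is
strict, so no invariance principle is needed. The same computation serves both
equilibria, includes the critical case $R_0=1$, and does not use \eqref{H4}.
Convergence is then read off at suitable maximum points, without taking a
fractional derivative of the Lyapunov function.

Several ingredients have earlier sources. The logarithmic part of our function
is the one in \cite{Silva,Lotfi,Source}. Adding a function of $S+I$ to a
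logarithmic term is a familiar device for SIR models; Mohamed et al.\
\cite{Mohamed} use a quadratic one for a non-monotone incidence. Integrating
the nonlinearity up to a linear function of the state is the Lur'e--Postnikov
construction of control theory \cite{Khalil}. The role of convexity in Caputo
systems is developed by Tuan and Trinh \cite{Tuan} and by Gomoyunov
\cite{Gomoyunov}, and Shi and Zhou \cite{Shi} prove a general convergence
theorem for strict Lyapunov functions. We do not invoke those results. Our
direct argument, in the spirit of Razumikhin's method, uses a quantitative
form of Luchko's extremum principle \cite{Luchko}. It allows the Lyapunov
function to be infinite at the initial point.

Section~\ref{sec:2} presents the model and, for completeness, proves its basic
properties. The stability proof is in Section~\ref{sec:3}. Two examples follow
in Section~\ref{sec:4}, and Section~\ref{sec:5} concludes.

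\section{Well-posedness of the model}\label{sec:2}

We first fix the model and the notion of solution, and then collect the facts
needed later.

\subsection{Mathematical model}

Let $S$, $I$, $C$ and $A$ count the people who are susceptible, infected without
symptoms, under treatment, and ill with AIDS. The model of \cite{Source} is
\begin{equation}\label{model}
\begin{cases}
D^\alpha S=\Lambda-\mu S-f(S,I)I,\\
D^\alpha I=f(S,I)I-\xi_1I+\omega C+\sigma A,\\
D^\alpha C=\phi I-\xi_2C,\\
D^\alpha A=\rho I-\xi_3A,
\end{cases}
\end{equation}
where $\Lambda,\mu,\phi,\rho,\omega,\sigma>0$, $d\ge0$, and
\[
\xi_1=\rho+\phi+\mu,\qquad \xi_2=\omega+\mu,\qquad \xi_3=\sigma+\mu+d .
\]
Here $D^1=d/dt$ and, for $0<\alpha<1$, $D^\alpha$ is the Caputo derivative
\[
D^\alpha u(t)=\frac1{\Gamma(1-\alpha)}\,\frac{d}{dt}
\int_0^t\frac{u(s)-u(0)}{(t-s)^\alpha}\,ds .
\]
Throughout, $0<\alpha\le1$ and $f$ is a continuous function on
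$\mathbb R_+^2=[0,\infty)^2$ such that
\begin{gather}
f(0,I)=0\ \text{ for all } I\ge0,\label{H1}\tag{$H_1$}\\
f \text{ is strictly increasing in } S,\label{H2}\tag{$H_2$}\\
f \text{ is non-increasing in } I.\label{H3}\tag{$H_3$}
\end{gather}
In \cite{Source}, the last two conditions have the stronger form
$\partial_Sf>0$ and $\partial_If\le0$.

We write \eqref{model} as $D^\alpha X=F(X)$, with $X=(S,I,C,A)$. A
\emph{solution} is a continuous map $X:[0,\infty)\to\mathbb R_+^4$ satisfying
this equation or, equivalently,
\begin{equation}\label{volterra}
X(t)=X(0)+\frac1{\Gamma(\alpha)}\int_0^t(t-s)^{\alpha-1}F(X(s))\,ds .
\end{equation}
For a function $V$ of the state, we put $\dot V=\nabla V\cdot F$. This is again
a function of the state, and it does not depend on $\alpha$. In particular,
$\dot S,\dot I,\dot C,\dot A$ denote the right-hand sides of \eqref{model}.

\subsection{Preliminary results}

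We need Marchaud's form of the Caputo derivative. Let $\alpha<1$ and $t>0$,
let $u$ and $D^\alpha u$ be continuous on $[0,t]$, and set $u(s)=u(0)$ for
$s<0$. Then
\begin{equation}\label{marchaud}
D^\alpha u(t)=\frac{\alpha}{\Gamma(1-\alpha)}
\int_0^\infty\frac{u(t)-u(t-r)}{r^{1+\alpha}}\,dr,
\end{equation}
the integral being improper at $r=0$. For smooth $u$ this is an integration by
parts. For the stated generality, see \cite[Theorem 5.2]{Vainikko}, restated in
\cite[Theorem 1]{Tuan}.

\begin{lem}\label{lem:max}
Let $t,K>0$ and $\eta\ge0$, and let $u$ and $D^\alpha u$ be continuous on
$[0,t]$. If $u(s)-u(t)\le\min\{K,\eta(t-s)\}$ for $0\le s\le t$, then
\[
-D^\alpha u(t)\le\frac{K^{1-\alpha}\eta^\alpha}{\Gamma(2-\alpha)} .
\]
In particular, $D^\alpha u(t)\ge0$ if $u$ attains its maximum over $[0,t]$
at $t$.
\end{lem}

\begin{proof}
For $\alpha=1$, divide by $t-s$ and let $s\uparrow t$. For $\alpha<1$, use
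\eqref{marchaud} and
$\alpha\int_0^\infty\min\{K,\eta r\}\,r^{-1-\alpha}\,dr
=K^{1-\alpha}\eta^\alpha/(1-\alpha)$.
\end{proof}

\begin{thm}\label{thm:basic}
Every point of $\mathbb R_+^4$ is the initial value of a solution. Along any
solution, $N=S+I+C+A$ satisfies $N(t)\le L:=\max\{N(0),\Lambda/\mu\}$. If
\begin{equation}\label{infected}
I(0)+C(0)+A(0)>0,
\end{equation}
then $I(t)$, $C(t)$ and $A(t)$ are positive for all $t>0$.
\end{thm}

\begin{proof}
We use a barrier principle: if $u(0)\le c$ and $D^\alpha u\le0$ wherever $u>c$,
then $u\le c$. Otherwise, for suitable $T,\varepsilon>0$, the maximum of
$u(s)-\varepsilon s$ over $[0,T]$ would exceed $c$. At a maximum point $t>0$ we
would have $u(t)>c$, while Lemma~\ref{lem:max} gives
$D^\alpha u(t)\ge\varepsilon t^{1-\alpha}/\Gamma(2-\alpha)>0$.
Since $D^\alpha N\le\Lambda-\mu N$, the principle yields $N\le L$.

For existence, let $\pi$ be the nearest-point projection onto $[0,L]^4$. The
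field $F\circ\pi$ is bounded and continuous, so \eqref{volterra} with this field
has a global $\mathbb R^4$-valued solution by the Schauder--Tychonoff theorem.
We have $F_j(\pi X)\ge0$ when $X_j<0$, and $\sum_jF_j(\pi X)\le0$ when $X\ge0$
and $N>L$. The barrier principle gives $X\ge0$ and then $N\le L$, so $\pi X=X$.

Finally, suppose that a component $Z\in\{I,C,A\}$ vanishes at some $t>0$. Then
$Z\equiv0$ on $[0,t]$. For $\alpha<1$ this follows from \eqref{marchaud},
because \eqref{model} gives $D^\alpha Z(t)\ge0$. For $\alpha=1$ it follows from
$Z'\ge-(\max_j\xi_j)Z$. By \eqref{model}, each of $C\equiv0$ and $A\equiv0$
forces $I\equiv0$, which in turn forces $C\equiv A\equiv0$. Hence
\eqref{infected} fails.
\end{proof}

Uniqueness will not be needed, since our results hold for every solution.
To find the equilibria, note that
\begin{equation}\label{sum}
\dot I+\frac{\omega}{\xi_2}\dot C+\frac{\sigma}{\xi_3}\dot A
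=\bigl(f(S,I)-k\bigr)I,
\qquad
k:=\xi_1-\frac{\omega\phi}{\xi_2}-\frac{\sigma\rho}{\xi_3}>0 .
\end{equation}
The basic reproduction number is $R_0=f(\Lambda/\mu,0)/k$. This agrees with
\cite{Source}, where $k\xi_2\xi_3$ is denoted by $\mathcal D$.

\begin{thm}\label{thm:eq}
If $R_0\le1$, the only equilibrium in $\mathbb R_+^4$ is
$E_f=(\Lambda/\mu,0,0,0)$. If $R_0>1$, there is exactly one more,
$E^*=(S^*,I^*,C^*,A^*)$. Its coordinates are positive and $f(S^*,I^*)=k$.
\end{thm}

\begin{proof}
By \eqref{sum}, the equilibrium equations amount to $C=\phi I/\xi_2$,
$A=\rho I/\xi_3$, $S=(\Lambda-kI)/\mu$ and $(f(S,I)-k)I=0$. On $[0,\Lambda/k]$,
the continuous function $I\mapsto f((\Lambda-kI)/\mu,I)$ decreases strictly from
$kR_0$ to $0$. It therefore equals $k$ at a positive $I$ exactly when $R_0>1$,
and then at a single point, which is less than $\Lambda/k$.
\end{proof}

\section{Global stability}\label{sec:3}

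The following statement contains Theorems 3 and 4 of \cite{Source}.

\begin{thm}\label{thm:main}
Let $0<\alpha\le1$, and let $f$ be continuous and satisfy
\eqref{H1}--\eqref{H3}.
\begin{description}
\item[(i)] If $R_0\le1$, then $E_f$ is globally asymptotically stable: it is
stable and every solution converges to it.
\item[(ii)] If $R_0>1$, then $E_f$ is unstable.
\item[(iii)] If $R_0>1$, then $E^*$ is globally asymptotically stable: it is
stable and every solution satisfying \eqref{infected} converges to it.
\end{description}
\end{thm}

Condition \eqref{infected} cannot be weakened, because initial data that
violate it give a solution with $I\equiv C\equiv A\equiv0$.

\begin{proof}
We prove (i) and (iii) together. Let $E=(\bar S,\bar I,\bar C,\bar A)$ and $G$
be given by
\[
E=E_f,\ \ G=\mathbb R_+^4\quad\text{if }R_0\le1,
\qquad
E=E^*,\ \ G=\mathbb R_+\times(0,\infty)^3\quad\text{if }R_0>1 .
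\]
By Theorem~\ref{thm:basic}, the solutions in question lie in $G$ for $t>0$. Put
\[
x=S-\bar S,\qquad \psi(x)=f(\bar S+x,\bar I)-f(\bar S,\bar I),
\]
and extend $\psi$ from $[-\bar S,\infty)$ to a continuous, strictly increasing
function on $\mathbb R$.

\medskip\noindent
\emph{Step 1: the infected classes.}
Let $h(Z,\bar Z)=Z-\bar Z-\bar Z\ln(Z/\bar Z)$, with $h(Z,0)=Z$, and
\[
H=h(I,\bar I)+\frac{\omega}{\xi_2}h(C,\bar C)+\frac{\sigma}{\xi_3}h(A,\bar A).
\]
By \eqref{sum}, on $G$ we have
\[
\dot H=(I-\bar I)\bigl(f(S,I)-k\bigr)
+\frac{\omega}{\xi_2}\Bigl(\frac{\bar I}{I}-\frac{\bar C}{C}\Bigr)\dot C
+\frac{\sigma}{\xi_3}\Bigl(\frac{\bar I}{I}-\frac{\bar A}{A}\Bigr)\dot A ,
\]
where the last two terms are absent if $E=E_f$. If $E=E^*$, they are
non-positive, since $\dot C=\phi\bar I(I/\bar I-C/\bar C)$ and
$\dot A=\rho\bar I(I/\bar I-A/\bar A)$. By \eqref{H3}, the first term is at most
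$(I-\bar I)(f(S,\bar I)-k)$. Moreover, either $k=f(\bar S,\bar I)$, or
$\bar I=0$ and $k\ge f(\bar S,\bar I)$. In both cases,
\begin{equation}\label{Hdot}
\dot H\le(I-\bar I)\,\psi(x).
\end{equation}

\noindent
\emph{Step 2: a strict Lyapunov function.}
Put $g=f(S,I)I-f(\bar S,\bar I)\bar I$, $e=(1,0,0)^{\mathsf T}$ and
\[
Y=\bigl(I-\bar I,\ \sqrt{\omega/\phi}\,(C-\bar C),\
\sqrt{\sigma/\rho}\,(A-\bar A)\bigr)^{\mathsf T}.
\]
Subtracting the equilibrium equations from \eqref{model} gives
\[
\dot x=-\mu x-g,\qquad \dot Y=ge-MY,\qquad
M=\begin{pmatrix}
\xi_1&-\sqrt{\omega\phi}&-\sqrt{\sigma\rho}\\
-\sqrt{\omega\phi}&\xi_2&0\\
-\sqrt{\sigma\rho}&0&\xi_3
\end{pmatrix}.
\]
The matrix $M$ is symmetric, and
\[
w\cdot Mw=\mu|w|^2+(\sqrt\phi\,w_1-\sqrt\omega\,w_2)^2
+(\sqrt\rho\,w_1-\sqrt\sigma\,w_3)^2+d\,w_3^2 .
\]
So it has orthonormal eigenvectors $q_1,q_2,q_3$ with eigenvalues
$\lambda_j\ge\mu$. Set
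\[
b_j=q_j\cdot e,\qquad x_j=b_jx,\qquad y_j=q_j\cdot Y,\qquad
\theta_j=\mu/\lambda_j\in(0,1].
\]
The incidence $g$ cancels in the sum of $\dot x_j$ and $\dot y_j$:
\begin{equation}\label{modes}
\dot x_j+\dot y_j=-\lambda_j(\theta_jx_j+y_j).
\end{equation}
Let $\psi_j(r)=b_j\psi(r/b_j)$ if $b_j\ne0$, and $\psi_j(r)=r$ if $b_j=0$. Each
$\psi_j$ is continuous and strictly increasing, with $\psi_j(0)=0$ and
$\psi_j(x_j)=b_j\psi(x)$. Define
\begin{equation}\label{V}
V=H+\sum_{j=1}^3\frac1{\lambda_j}\int_0^{x_j+y_j}\psi_j(r)\,dr .
\end{equation}
Since $I-\bar I=e\cdot Y=\sum_jb_jy_j$, inequality \eqref{Hdot} reads
$\dot H\le\sum_jy_j\psi_j(x_j)$. With \eqref{modes}, this gives on $G$
\begin{equation}\label{Vdot}
\dot V\le-W,\qquad
W:=\sum_{j=1}^3\bigl[(\theta_jx_j+y_j)\,\psi_j(x_j+y_j)-y_j\psi_j(x_j)\bigr].
\end{equation}

We claim that the continuous function $W$ is positive except at $E$. Its $j$th
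term is
\[
(1-\theta_j)\,y_j\bigl[\psi_j(x_j+y_j)-\psi_j(x_j)\bigr]
+\theta_j\bigl[(x_j+y_j)\psi_j(x_j+y_j)-y_j\psi_j(x_j)\bigr].
\]
The first summand is non-negative because $\psi_j$ increases. If $x_jy_j>0$, the
second bracket is positive for the same reason. If $x_jy_j\le0$, that bracket
is the sum of the non-negative numbers $(x_j+y_j)\psi_j(x_j+y_j)$ and
$-y_j\psi_j(x_j)$, which vanish together only if $x_j=y_j=0$. As the $b_j$ are
not all zero, the claim follows.

\medskip\noindent
\emph{Step 3: stability.}
On $G$, all terms of \eqref{V} are non-negative, convex and of class $C^1$.
Also, $V$ vanishes exactly at $E$: the equality $H=0$ forces $Y=0$, and the
integrals then force $x=0$. For small $\varepsilon>0$, the set
$\{P\in G:|P-E|=\varepsilon\}$ is compact, so $V$ has a positive minimum
$m_\varepsilon$ on it. By convexity,
\begin{equation}\label{level}
P\in G,\quad V(P)<m_\varepsilon\quad\Longrightarrow\quad|P-E|<\varepsilon .
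\end{equation}
Let $X$ be one of the solutions in question and put $v(s)=V(X(s))$. For fixed
$t>0$, consider $u_t(s)=\nabla V(X(t))\cdot X(s)$, which is linear in $X(s)$.
By \eqref{Vdot} and convexity,
\begin{equation}\label{tangent}
W(X(t))\le-(D^\alpha u_t)(t),\qquad
u_t(s)-u_t(t)\le v(s)-v(t)\quad\text{if }X(s)\in G .
\end{equation}
Suppose that $X(0)\in G$ and $v(T)>v(0)$ for some $T$. At a point $t>0$ where
$v$ attains its maximum over $[0,T]$, Lemma~\ref{lem:max} and \eqref{tangent}
give $W(X(t))\le0$. Then $X(t)=E$ and $v(t)=0$, a contradiction. Hence
$v\le v(0)$, and $E$ is stable by \eqref{level} and the continuity of $V$.

\medskip\noindent
\emph{Step 4: convergence.}
We no longer assume that $X(0)\in G$. There is a constant $K>0$ such that
\[
u_t(s)-u_t(t)\le K\qquad\text{for all }s\ge0,\ t>0 .
\]
Indeed, $X$ is bounded, the integral terms of \eqref{V} are $C^1$ on all of
$\mathbb R^4$, and each term of $H$ contributes a positive multiple of
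$(1-\bar Z/Z(t))(Z(s)-Z(t))\le Z(s)+\bar Z$, where $\bar Z/Z$ means $0$ if
$\bar Z=0$.

Fix $\eta>0$. For $T>1$, let $t$ maximize $v(s)+\eta s$ over $[1,T]$. Then
\[
v(T)\le v(t),\qquad v(s)-v(t)\le\eta(t-s)\quad\text{for }1\le s\le t .
\]
Since $v(t)+\eta t\ge\eta T$ and $v$ is continuous on $[1,\infty)$, we have
$t\to\infty$ as $T\to\infty$. Thus $\eta(t-1)\ge K$ for large $T$, and
\eqref{tangent} shows that $u_t(s)-u_t(t)\le\min\{K,\eta(t-s)\}$ on the whole
of $[0,t]$. Lemma~\ref{lem:max} and \eqref{tangent} now give
$W(X(t))\le c_\eta:=K^{1-\alpha}\eta^\alpha/\Gamma(2-\alpha)$. Therefore
\[
\limsup_{T\to\infty}v(T)\le
\sup\bigl\{V(P):P\in G\cap[0,L]^4,\ W(P)\le c_\eta\bigr\}.
\]
As $\eta\to0$, the sets on the right shrink to $E$, because $W$ is continuous
on the compact cube and positive away from $E$. So $v(T)\to0$, and $X(T)\to E$
by \eqref{level}. This proves (i) and (iii).

If $R_0>1$, there are solutions satisfying \eqref{infected} that start
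arbitrarily close to $E_f$. They all converge to $E^*\ne E_f$, which
proves (ii).
\end{proof}

\section{Applications}\label{sec:4}

First, take $f(S,I)=\beta S/(1+aI^2)$ with $\beta,a>0$, which gives the
non-monotone incidence of Xiao and Ruan \cite{Xiao}. It satisfies
\eqref{H1}--\eqref{H3}. When $R_0>1$, the left-hand side of \eqref{H4} equals
\[
\frac{a\,(I+I^*)(I-I^*)^2\,(aII^*-1)}{I^*\,(1+aI^2)\,\bigl(1+a(I^*)^2\bigr)},
\]
which is positive for large $I$. Thus \eqref{H4} fails, yet
Theorem~\ref{thm:main}(iii) applies.

Second, the Moroccan data in \cite{Source} have $f(S,I)=\beta S$, $R_0>1$,
$I(0)>0$ and $C(0)=0$. The logarithmic Lyapunov functions are infinite at this
initial point, and for $\alpha<1$ one cannot simply start again at a later
time. Step 4 never uses the value $V(X(0))$. Hence the solution of
\eqref{model} with these data converges to $E^*$ for every $0<\alpha\le1$.

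\section{Conclusion}\label{sec:5}

For continuous $f$ satisfying \eqref{H1}--\eqref{H3}, the threshold behaviour
of the fractional SICA model follows from the single convex function \eqref{V}.
Its strict decrease along the vector field comes from the monotonicity of $f$
and the symmetry of the rescaled transition matrix. The order $\alpha$ enters
the stability proof only through Lemma~\ref{lem:max}, and hypothesis
\eqref{H4} is not needed for any $0<\alpha\le1$.

\end{document}
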